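# Truthful Adaptive Seeding with Private Activation Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive seeding one budget is spent in stages, and the users recruited in each stage give access to their neighbors in the next. Rubinstein, Seeman, and Singer showed that with heterogeneous activation costs, the two-stage problem is NP-hard to approximate beyond $1-1/e^{1-1/e}\approx0.469$. In their model the seeder observes these costs. We ask what is achievable when users report their own costs and may lie.

We show that in large markets, the optimal approximation ratio of a truthful mechanism with unlimited computation is again exactly $1-1/e^{1-1/e}$. For $d$ stages it is exactly $\rho_d$, where $\rho_0=1$ and $\rho_d=1-e^{-\rho_{d-1}}$, so it decays only like $2/d$. Our mechanism is universally truthful, never exceeds the budget, and applies to all monotone submodular functions. The matching lower bound holds already for the cardinality function on a forest, even against Bayesian mechanisms. For additive functions on forests we obtain the optimal ratio in polynomial time with posted prices.

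## 1 Introduction

Influence maximization asks which users of a social network should be recruited to start a large cascade [11]. The most influential users are often not directly accessible. *Adaptive seeding* [17] reaches them indirectly: part of the budget goes to accessible users, some of their neighbors then become available, and the rest of the budget goes to those neighbors.

**Activation costs.** Different users require different rewards. Rubinstein, Seeman, and Singer [15] modeled this with a knapsack constraint shared by the two stages. They proved that no polynomial-time algorithm beats $1-1/e^{1-1/e}$ unless P = NP. They matched this bound for deterministic instances and for a non-adaptive relaxation, and gave constant-factor approximations in general.

**Private costs.** The smallest reward that a user will accept is normally known only to her. A seeder who pays every recruit her reported cost will receive inflated reports. This suggests the following question.

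> *What fraction of the optimal adaptive policy's influence can be obtained when activation costs are private?*

We answer it exactly, for every number of stages, in *large markets*. These are instances in which no single user gives access to a significant share of the optimal influence.

### 1.1 The difficulty in private costs

**Rents.** A truthful mechanism has to pay users more than their costs. With one stage and an additive function, this limits the ratio to $1-1/e$ [2]. Losing this factor in each of $d$ stages would leave $(1-1/e)^d$.

**Rents across stages.** To do better, one would like to use the savings created by earlier losses, since a user we failed to recruit has neighbors we no longer need to pay. However, the users who accept an offer select themselves. They may be exactly those whose neighbors are expensive, perhaps only in certain realizations. Moreover, the best division of the budget among the stages depends on the reports, which gives users another way to manipulate the outcome.

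### 1.2 Our results

Let
$$\rho_0=1,\qquad \rho_\ell=1-e^{-\rho_{\ell-1}}.$$
Thus $\rho_2=1-1/e^{1-1/e}\approx0.469$ and $\rho_3\approx0.374$. Since $1/\rho_\ell-1/\rho_{\ell-1}\to1/2$, we have $\rho_d\sim2/d$.

**Tight lower bound.** No truthful $d$-stage mechanism has a large-market ratio better than $\rho_d$ (Theorem 3.1). In [15] the constant $\rho_2$ comes from composing two Max-Cover instances. Our hard instances are computationally trivial, and the constant comes entirely from rents.

**Optimal mechanism for monotone submodular functions.** Our main result is a mechanism with large-market ratio $\rho_d-\epsilon$ for every $d\ge2$, every graph, and every monotone submodular function (Theorem 5.1). It needs no prior on the first-stage costs, and it allows arbitrary correlations within each later stage.

The main tool buys a *representative sample* of a set of users (Theorem 4.1). If their total cost is at most $a$ times the available money, it recruits a $(1-e^{-a})/a$ fraction of them. This fraction is measured simultaneously by influence and by future costs, in almost every realization. So when a $\rho_\ell$ fraction of a plan has survived, its remaining cost has also shrunk by $\rho_\ell$, while the money reserved for it has not. The next stage runs with $a=\rho_\ell$, and a fraction $1-e^{-\rho_\ell}=\rho_{\ell+1}$ survives.

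**Additive functions.** For additive functions on forests, a class that contains the hard instances, we obtain $\rho_d-\epsilon$ in polynomial time with take-it-or-leave-it offers (Theorem 6.1). From this we deduce that $\rho_d$ is also the optimal ratio for general graphs and submodular functions when all users bid in advance and there are no priors at all (Theorem 6.3).

### 1.3 The model and its limits

A user cannot bid before she is reached, so the seeder needs a prior on the later stages, as in [15]. Our benchmark is the optimal adaptive policy, which has the same prior, sees the true costs of the users it reaches, and pays only those costs.

Our large-market assumption bounds individual influence. For one stage it is the assumption used for submodular functions in [2, 10]. It differs from the small-cost assumption of [15], although our lower bound satisfies both. Some assumption is necessary: without one, universally truthful two-stage mechanisms have no constant ratio (Proposition 3.3).

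For general submodular functions our results are information-theoretic, and the mechanisms do not run in polynomial time. We leave open whether a mechanism that is both efficient and truthful can attain $\rho_2$ for these functions.

### 1.4 Related work

Previous work on adaptive seeding [17, 3, 9, 15] treats costs as public. To our knowledge, private activation costs have not been studied in this model.

**Budget feasible mechanisms.** Singer introduced the one-stage problem and gave a constant-factor mechanism for submodular functions [18], later applied to influence maximization [19]. The closest work to ours is by Anari, Goel, and Nikzad [2]. For one stage in large markets, they proved the tight ratio $1-1/e$ for additive functions and obtained $1/2$ for submodular functions in exponential time. See [10, 16] for refinements and [7] for posted prices in random order. Liu et al. [12] study a different incentive problem on graphs, in which sellers must be motivated to pass on news of the auction. The accumulation of rents along hierarchies is a known theme in economics [13].

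**Techniques.** Our random price (Lemma 2.1) is a one-parameter version of the allocation rule of [2] and of minimax-regret pricing [5]. Lemma 3.2 is Myerson's calculation [14] for an equal-revenue distribution. Choosing a set that its members cannot manipulate, and then pricing it with additive weights, follows Bei et al. [4]. We round the target value with the consensus technique of Goldberg and Hartline [8]. The potential argument in Section 4 is a form of Blackwell approachability [6], used in random order as in [1].

## 2 Preliminaries

An instance has disjoint finite layers $X_1,\dots,X_d$, with edges from each layer to the next, and a budget $B>0$. We write $\mathcal N(S)$ for the out-neighbors of $S$. The objective $f:2^{X_d}\to\mathbb R_+$ is monotone and submodular, with $f(\emptyset)=0$.

Layer $\ell$ has a cost vector $c^\ell\in[0,\infty]^{X_\ell}$, where cost $\infty$ means that the node does not realize. The vector $c^1$ is arbitrary. The vectors $c^2,\dots,c^d$ are independent of one another and have known distributions. The model of [15] is the case $d=2$ in which each second-stage cost is independently a fixed number or $\infty$. For any quantities $z_x$ indexed by nodes, $z(S)=\sum_{x\in S}z_x$.

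**The benchmark.** A policy selects $S_1\subseteq X_1$ and $S_{\ell+1}\subseteq\mathcal N(S_\ell)$, of total cost at most $B$, and obtains $f(S_d)$. It sees $c^\ell$ at the start of stage $\ell$. Define $G_d(S,b)=f(S)$ and
$$H_\ell(A,b,c)=\max_{S\subseteq A,\ c(S)\le b}G_\ell\big(S,b-c(S)\big),\qquad G_{\ell}(S,b)=\mathbf E\,H_{\ell+1}\big(\mathcal N(S),b,c^{\ell+1}\big)\quad(\ell<d).$$
By backward induction, $G_\ell(S,b)$ is the best expected value of a policy that has selected $S$ in stage $\ell$ and has $b$ left. It is nondecreasing and, by bounded convergence, right-continuous in $b$. The benchmark is $\mathrm{OPT}=H_1(X_1,B,c^1)$.

**Mechanisms.** In stage $\ell$ the nodes of $A_\ell$ submit bids, and the mechanism selects and pays winners $W_\ell\subseteq A_\ell$. Here $A_1=X_1$ and $A_{\ell+1}=\mathcal N(W_\ell)$. The value of the mechanism is $\mathbf Ef(W_d)$. A winner's utility is her payment minus her cost, and losers receive nothing.

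A mechanism is *truthful* if, for all coin flips and all bids of the others, bidding one's cost maximizes utility and makes it nonnegative. It suffices that a winner still wins after lowering her bid, and that she is paid her *threshold*, the supremum of her winning bids [14]. A mechanism is *budget feasible* if it never pays more than $B$ in total.

**Large markets.** Let $L(x)\subseteq X_d$ be the set of last-layer nodes reachable from $x$, with $L(x)=\{x\}$ for $x\in X_d$. Put
$$\Delta=\max_x f(L(x)),$$
and assume $\Delta>0$. Large-market ratios are worst-case ratios in the limit $\Delta/\mathrm{OPT}\to0$.

Throughout, $q(a)=(1-e^{-a})/a$. All our mechanisms use the following random price.

**Lemma 2.1.** *Let $w\ge0$ and $\lambda,a>0$. Let $U$ be uniform on $[0,1]$ and $p=\frac w\lambda(1-e^{-aU})$. For every $c\in[0,\infty]$,*
$$\mathbf E\big[(w-\lambda p)\mathbf 1\{c\le p\}\big]=\big(q(a)w-\lambda c/a\big)^+.$$

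*Proof.* Assume $w>0$. We have $w-\lambda p=we^{-aU}$. Substituting $s=e^{-aU}$, the expectation is $w/a$ times the length of $\{s\in[e^{-a},1]:s\le1-\lambda c/w\}$. □

## 3 The Lower Bound

Our lower bound allows the mechanism a prior on the first layer too. Call a mechanism *Bayesian* if truthful bidding is optimal and has nonnegative utility in expectation over the coins and the other nodes' costs, and if the expected total payment is at most $B$. Every truthful budget feasible mechanism is Bayesian.

**Theorem 3.1.** *For every $d\ge2$ and $\delta>0$ there are a forest, a budget, and independent distributions for all costs such that the following holds with $f(T)=|T|$. Every cost is at most $\delta B$, we always have $\Delta\le\delta\,\mathrm{OPT}$, and every Bayesian mechanism has expected value at most $(\rho_d+\delta)\mathbf E[\mathrm{OPT}]$. This holds even if all nodes bid before the first stage.*

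In particular, every mechanism has ratio at most $\rho_d+\delta$ on some $c^1$. We begin with the rent of a single node.

**Lemma 3.2.** *Let $0<\alpha<\sigma$ and $\mu>0$. Suppose $c_x=\mu(\sigma-s)$, where $s\in[\alpha,\sigma]$ is independent of the other costs and $\Pr[s\ge t]=\alpha/t$ on this interval. Then $\mathbf Ec_x/\mu=\sigma-\alpha-\alpha\ln(\sigma/\alpha)$, and every Bayesian mechanism satisfies*
$$\sigma\Pr[x\text{ wins}]-\mathbf E[\text{payment to }x]/\mu\ \le\ \alpha\Pr[x\text{ wins}\mid c_x=0].$$

*Proof.* The variable $s$ has density $\alpha/t^2$ on $[\alpha,\sigma)$ and an atom of mass $\alpha/\sigma$ at $\sigma$. This gives the mean.

Let $y(s)$ be the winning probability of type $s$, and let $\mu\,u(s)$ be its expected utility. The left side of the inequality equals $\mathbf E[s\,y(s)-u(s)]$. Incentive compatibility gives $u(s)\ge u(s')+(s-s')y(s')$ for all $s,s'$. Hence $u(s)=u(\alpha)+\int_\alpha^sy(t)\,dt$, where $u(\alpha)\ge0$. Therefore
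$$\mathbf Eu(s)\ge\int_\alpha^\sigma\frac\alpha t\,y(t)\,dt,\qquad \mathbf E[s\,y(s)]=\int_\alpha^\sigma\frac\alpha t\,y(t)\,dt+\alpha y(\sigma).$$
Subtracting proves the claim. □

### 3.1 Warmup: two stages on a matching

Take a large perfect matching between $X_1$ and $X_2$, and numbers $0<\sigma_0<\sigma_1<\sigma_2=1$. Draw the costs of layer $\ell$ as in Lemma 3.2, with $(\alpha,\sigma,\mu)=(\sigma_{\ell-1},\sigma_\ell,1)$. Let $B$ be the expected cost of all nodes, so that the benchmark buys almost everything.

Suppose a two-stage mechanism selects an expected fraction $y_\ell$ of layer $\ell$ and pays that layer $\pi_\ell$ per node in expectation. A second-stage node can win only if its partner won, an event independent of its own cost. Lemma 3.2 gives
$$\sigma_1y_1-\pi_1\le\sigma_0,\qquad y_2-\pi_2\le\sigma_1y_1.$$
Adding these and using the budget,
$$y_2\le1-\sigma_0\ln(\sigma_1/\sigma_0)-\sigma_1\ln(1/\sigma_1).$$
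The right side is minimized at $\sigma_0=\sigma_1/e$ and $\sigma_1=e^{-(1-1/e)}$, where it equals $1-1/e^{1-1/e}$.

### 3.2 The general bound

If nodes bid in advance, a cheap child can cause its parent to be selected. We dilute this effect by giving each node many children.

*Proof of Theorem 3.1.* Take $n$ complete $m$-ary trees with $d$ layers. They have $M=nm^{d-1}$ leaves in total. Set
$$\sigma_d=1,\qquad\sigma_{\ell-1}=\sigma_\ell e^{-\rho_{\ell-1}}=\sigma_\ell(1-\rho_\ell).$$
Draw the costs of layer $\ell$ as in Lemma 3.2, with $(\alpha,\sigma,\mu)=(\sigma_{\ell-1},\sigma_\ell,m^{d-\ell})$. The expected cost of this layer is $M(\sigma_\ell\rho_\ell-\sigma_{\ell-1}\rho_{\ell-1})$. Let $B=M(\rho_d-\sigma_0)>0$ be the expected total cost.

**The benchmark.** Each tree has value $\Delta=m^{d-1}$ and cost at most $\Delta$. Hence $\mathrm{OPT}\ge\lfloor(\rho_d-\sigma_0)n\rfloor\Delta$, and both smallness conditions hold for large $n$. By Chebyshev's inequality, the first $n-\lceil n^{2/3}\rceil$ trees are affordable with probability $1-o(1)$. So $\mathbf E[\mathrm{OPT}]=(1-o(1))M$ as $n\to\infty$.

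**The mechanism.** Let $y_\ell$ be the expected fraction of layer $\ell$ that wins, with $y_0=1$. Let $P_\ell$ be the expected payment to that layer.

For $\ell\ge2$, fix a node of layer $\ell-1$ and let $Y$ indicate that it wins. The number $Z$ of its zero-cost children is binomial with parameters $m$ and $r=e^{-\rho_{\ell-1}}\ge1/e$. Averaging over its children,
$$\frac1m\sum_x\Pr[x\text{ wins}\mid c_x=0]\le\mathbf E\Big[Y\frac Z{mr}\Big]\le\mathbf EY+\sqrt{\frac{1-r}{mr}}\le\mathbf EY+\sqrt{2/m}.$$
Averaging Lemma 3.2 over layer $\ell$ therefore gives
$$\sigma_\ell y_\ell-P_\ell/M\le\sigma_{\ell-1}y_{\ell-1}+\sqrt{2/m}.$$
For $\ell=1$ this follows directly from the lemma. Summing over $\ell$,
$$y_d\le\sigma_0+B/M+d\sqrt{2/m}=\rho_d+d\sqrt{2/m}.$$
Take $m$ and $n$ large. □

### 3.3 Beyond large markets

Without any large-market assumption, constant ratios are possible with public costs [15] or with one stage [18]. This fails when private costs and two stages are combined.

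**Proposition 3.3.** *No truthful budget feasible mechanism has a positive constant ratio on all two-stage instances with additive $f$.*

*Proof.* Let $B=2k+1$. A single first-stage node $x$ has $k$ neighbors. The $i$th has deterministic cost $B-i$ and value $k^{-i}$, so at most one is affordable. Draw $c_x$ uniformly from $\{1,\dots,k\}$. Then $\mathrm{OPT}=k^{-c_x}$.

Fix the coins. By truthfulness, $x$ receives the same payment $\tau$ whenever it wins, and then $\tau\ge c_x$. Only neighbors $i\ge\tau$ remain affordable. The value is therefore at most $\mathrm{OPT}/k$ unless $c_x=\lceil\tau\rceil$. The expected ratio is at most $2/k$. □

## 4 Buying a Representative Sample

In this section each node $x$ of a set $S$ carries a public *profile* $z_x$, which is a function on a probability space $(\Omega,\nu)$. Norms and inner products are those of $L^2(\nu)$. In the next section, profiles will record influence and future costs.

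**Theorem 4.1.** *For every $\gamma\in(0,1/2]$ there is $\eta\in(0,\gamma]$ with the following property. Let $a>0$ and $P\ge0$, and let $z_x:\Omega\to[0,\eta]$ satisfy $z(S)\le1$ pointwise. The procedure* Sample *makes at most one take-it-or-leave-it offer to each node and never pays more than $(1+\gamma)P$. If $c(S)\le aP$, then with probability at least $1-\gamma$ the set $W$ of nodes that accept satisfies*
$$\|z(W)-q(a)z(S)\|\le\gamma^2.$$

Note that $\eta$ does not depend on the size of $\Omega$.

### 4.1 The procedure

Set $\theta=1/\lceil11/\gamma^5\rceil$, $K=\theta^{-3}$, $\eta=\theta^8$, and $q=q(a)$. The procedure tracks a deficit $D_k$ in the profile and an overdraft $h_k$ in the spending. It offers more to nodes that would repair the deficit, and less to everyone when it has overspent. A node accepts any offer that is at least its cost.

**Algorithm 1** Sample$(S,z,a,P)$

1. Assign the nodes independently and uniformly to batches $S_1,\dots,S_K$. Set $D_0=0$ and $h_0=0$.
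2. For $k=1,\dots,K$:
   - Set $\lambda_k=\theta+h_{k-1}$, and $w_x=\langle D_{k-1},z_x\rangle$ for $x\in S_k$.
   - In a fixed order, offer each $x\in S_k$ with $w_x>0$ the price $Pp_x$, where $p_x=\frac{w_x}{\lambda_k}(1-e^{-aU_x})$ and $U_x$ is a fresh uniform variable. Skip an offer if its acceptance would raise the sum of all accepted $p_x$ above $1+\gamma$.
   - Let $W_k$ be the nodes of $S_k$ that accept. Set $D_k=D_{k-1}+qz(S_k)-z(W_k)$ and $h_k=(h_{k-1}+p(W_k)-1/K)^+$.
3. Return $W=\bigcup_kW_k$.

*Proof of Theorem 4.1.* The skipping rule enforces the bound on payments. We first analyze the procedure without this rule.

Pointwise, $|D_k|\le1$, so $w_x\le\int z_x\,d\nu\le\eta$. It follows that $p(W_k)\le\|z(S_k)\|/\theta$ and $p(W)\le1/\theta$, and hence $\lambda_k\le2/\theta$.

Let $\kappa_x=\min\{c_x/(aP),\eta/\theta\}$. If $P=0$, all costs are zero and we set $\kappa_x=0$. In both cases $\kappa(S)\le1$. Condition on the partition and on the first $k-1$ batches. For $x\in S_k$,
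$$\mathbf E\big[(w_x-\lambda_kp_x)\mathbf 1\{x\in W_k\}\big]\ge qw_x-\lambda_k\kappa_x.\tag{1}$$
Indeed, the left side is nonnegative, and the right side is nonpositive if $w_x\le0$ or $\kappa_x=\eta/\theta$. Otherwise (1) follows from Lemma 2.1.

Consider the potential $\Phi_k=\|D_k\|^2+h_k^2$. Since $|qz(S_k)-z(W_k)|\le z(S_k)$ pointwise and $h_{k-1}=\lambda_k-\theta$,
$$\|D_k\|^2-\|D_{k-1}\|^2\le2\big(qw(S_k)-w(W_k)\big)+\|z(S_k)\|^2,$$
$$h_k^2-h_{k-1}^2\le2\lambda_k\Big(p(W_k)-\frac1K\Big)+\frac{2\theta}K+\frac{\|z(S_k)\|^2}{\theta^2}+\frac1{K^2}.$$
Add these inequalities and apply (1) to get
$$\mathbf E[\Phi_k-\Phi_{k-1}]\le\frac4\theta\,\mathbf E\Big(\kappa(S_k)-\frac1K\Big)^++\frac{2\theta}K+\frac2{\theta^2}\mathbf E\|z(S_k)\|^2+\frac1{K^2}.$$
Over the random partition, $\kappa(S_k)$ has mean at most $1/K$ and variance at most $\eta/(\theta K)$. Similarly, $\mathbf E\|z(S_k)\|^2\le1/K^2+\eta/K$. Summing over $k$,
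$$\mathbf E\Phi_K\le\frac4\theta\sqrt{\frac{K\eta}\theta}+2\theta+\frac2{\theta^2}\Big(\frac1K+\eta\Big)+\frac1K\le11\theta\le\gamma^5.$$

By Markov's inequality, $\Phi_K\le\gamma^4$ with probability at least $1-\gamma$. On this event $\|z(W)-qz(S)\|=\|D_K\|\le\gamma^2$ and $p(W)\le1+h_K\le1+\gamma$. The second bound shows that the skipping rule removes no accepted offer, so it does not change $W$. □

## 5 Adaptive Mechanisms

**Theorem 5.1.** *For every $d\ge2$ and $\epsilon>0$ there are a constant $C$ and a truthful budget feasible mechanism whose value on every instance is at least $(\rho_d-\epsilon)\mathrm{OPT}-C\Delta$.*

In each stage the mechanism chooses a nearly optimal shortlist and buys a representative sample of it. We need to show two things:

- A representative sample of the shortlist can be continued at proportionally smaller cost.
- The shortlist and the money assigned to it can be chosen truthfully.

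Fix a small $\gamma$, and let $\eta$ be given by Theorem 4.1.

### 5.1 Decomposing a policy

**Lemma 5.2.** *Let $S\subseteq X_\ell$ and $b\ge0$.*

*(i) For every $x\in S$, we have $G_\ell(S\setminus\{x\},b)\ge G_\ell(S,b)-\Delta$.*

*(ii) There are numbers $v_x\in[0,\Delta]$, a probability space $(\Omega',\mu)$, and functions $u_x:\Omega'\to[0,\eta]$ with $u(S)\le1$, such that $v(S)\ge G_\ell(S,b)-\Delta/\eta$ and*
$$G_\ell(W,tb)\ge v(W)-v(S)\,\mu\{u(W)>t\}\qquad\text{for all }W\subseteq S,\ t\ge0.$$

*Proof.* Follow an optimal policy from $(S,b)$, and let $\Omega'$ be the space of outcomes of $(c^{\ell+1},\dots,c^d)$. Attach each node that the policy selects to its first selected in-neighbor in a fixed order. This divides the selected nodes into *branches*, one for each $x\in S$. Let $T_x$ be the last-layer nodes in the branch of $x$, with $T_x=\{x\}$ if $\ell=d$.

Give each selected last-layer node a weight equal to its marginal value with respect to the selected nodes preceding it in a fixed order. Let $g_x$ be the total weight of $T_x$. Then $\mathbf Eg(S)=G_\ell(S,b)$, and by submodularity
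$$f\Big(\bigcup_{x\in W}T_x\Big)\ge g(W)\qquad\text{for every }W\subseteq S.$$
In particular $0\le g_x\le\Delta$. A policy starting from $W$ can simulate the optimal policy and select only the branches of $W$. This proves (i).

For (ii), abandon a branch just before its spending in the stages after $\ell$ would exceed $\eta b$. In every outcome, at most $1/\eta$ branches are abandoned. Let $\hat g_x=0$ if the branch of $x$ is abandoned, and $\hat g_x=g_x$ otherwise. Let $bu_x$ be the amount spent on this branch, with $u_x=0$ if $b=0$. Put $v_x=\mathbf E\hat g_x$. The stated bounds on $u$ and $v$ follow.

Let $\mu$ have density $\hat g(S)/v(S)$ with respect to the law of the costs. If $v(S)=0$, any $\mu$ will do. Starting from $W$, follow the truncated branches of $W$, and stop if the spending would exceed $tb$. This policy obtains at least $\hat g(W)-\hat g(S)\mathbf 1\{u(W)>t\}$. Take expectations. □

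The measure $\mu$ weights realizations by their value. This is necessary because rare realizations may carry most of the influence.

### 5.2 One stage

A stage receives the available nodes $A$, a planning budget $b$, and a ratio $a$. The money that remains is at least $(1+\gamma)b/a$. We write $\hat c$ for the bids.

**Algorithm 2** Stage$(\ell,A,b,a)$

1. *Target.* Let $H=H_\ell(A,b,\hat c)$ and $H_{-x}=H_\ell(A\setminus\{x\},b,\hat c)$. Draw a uniformly shifted grid on $\mathbb R$ with spacing $\Delta/\gamma$. Let $V$ be the largest grid point that is at most $H$. Call $x$ *safe* if $(H_{-x},H_{-x}+\Delta]$ contains no grid point.
2. *Shortlist.* Let $\beta(S)=\min\{t\ge0:G_\ell(S,t)\ge V\}$, with $\min\emptyset=\infty$. Choose $S\subseteq A$ minimizing $\hat c(S)+\beta(S)$, breaking ties by a fixed order on sets.
3. *Profiles.* Take $v,u,\mu$ from Lemma 5.2(ii), as fixed functions of $(S,\beta(S))$. Let $\Omega=\{*\}\cup\Omega'$ and $\nu=\frac12\delta_*+\frac12\mu$. Set $z_x(*)=v_x/\max\{v(S),\Delta/\eta\}$, and $z_x=u_x$ on $\Omega'$.
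4. *Purchase.* Run Sample$(S,z,a,(b-\beta(S))/a)$, answering the offers according to the bids. The winners $W$ are the safe nodes that accept. Pay them their thresholds.
5. Return $W$, $\ b'=(q(a)+\gamma)\beta(S)$, and $a'=(q(a)+\gamma)a$.

Since $V\le H$, the set attaining $H$ has objective at most $b$ in Step 2. Hence the shortlist satisfies
$$\hat c(S)\le b-\beta(S).\tag{2}$$
Together with Lemma 5.2(ii), this verifies the hypotheses of Theorem 4.1 in Step 4. Also, by Lemma 5.2(i) and monotonicity in the budget,
$$H_{-x}\le H\le H_{-x}+\Delta.\tag{3}$$

**Lemma 5.3.** Stage *is truthful and pays at most $(1+\gamma)(b/a-b'/a')$.*

*Proof.* Fix the coins and all bids except that of $x$. Whether $x$ is safe does not depend on its bid. If it is unsafe, it always loses. If it is safe, then by (3) the target $V$ does not depend on its bid, and neither does the function $\beta$.

Changing the bid of $x$ shifts the objective of all sets containing $x$ equally and leaves the other sets unaffected. So the bids for which $x$ is shortlisted form a downward-closed set, and all of them produce the same shortlist. Given the shortlist, the offer to $x$ depends only on the coins and on the answers of other nodes.

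Thus the allocation is monotone, and a winner's threshold is at most its offer. The total payment is at most $(1+\gamma)(b-\beta(S))/a$, and $\beta(S)/a=b'/a'$. □

**Lemma 5.4.** *If $q(a)\ge5\gamma$, then in expectation over the coins of* Stage,
$$\mathbf E\,G_\ell(W,b')\ge(q(a)-5\gamma)H-3\Delta/\eta.$$

*Proof.* Write $q=q(a)$. With probability at least $1-2\gamma$ there is no grid point in $[H-\Delta,H+\Delta]$, and then every node is safe by (3). By Theorem 4.1, the winners therefore satisfy $\|z(W)-qz(S)\|\le\gamma^2$ with probability at least $1-3\gamma$.

On this event, the error at the point $*$ is at most $\sqrt2\gamma^2\le\gamma$, so
$$v(W)\ge(q-\gamma)v(S)-\gamma\Delta/\eta.$$
Since $u(S)\le1$, Markov's inequality on $\Omega'$ gives $\mu\{u(W)>q+\gamma\}\le2\gamma^4/\gamma^2\le\gamma$. Moreover, $V\ge H-\Delta/\gamma$ and $\eta\le\gamma$, so
$$v(S)\ge V-\Delta/\eta\ge H-2\Delta/\eta.$$
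Lemma 5.2(ii) with $t=q+\gamma$ now yields
$$G_\ell(W,b')\ge(q-2\gamma)v(S)-\gamma\Delta/\eta\ge(q-2\gamma)H-3\Delta/\eta.$$
Off this event $G_\ell(W,b')\ge0$. Finally, $(1-3\gamma)(q-2\gamma)\ge q-5\gamma$. □

### 5.3 Proof of Theorem 5.1

Start with $b_1=B$ and $a_1=1+\gamma$. For $\ell=1,\dots,d$, let $(W_\ell,b_{\ell+1},a_{\ell+1})$ be the output of Stage$(\ell,A_\ell,b_\ell,a_\ell)$.

Each node takes part in at most one stage, and its outcome is settled there. The mechanism is therefore truthful by Lemma 5.3. The payments telescope to at most $(1+\gamma)b_1/a_1=B$.

The numbers $a_\ell$ are deterministic and satisfy $a_{\ell+1}=1-e^{-a_\ell}+\gamma a_\ell$. As $\gamma\to0$ we have $a_\ell\to\rho_{\ell-1}$ and $q(a_\ell)\to\rho_\ell/\rho_{\ell-1}$. Choose $\gamma$ so small that $q(a_\ell)\ge5\gamma$ for all $\ell\le d$ and
$$\prod_{\ell=1}^d\big(q(a_\ell)-5\gamma\big)\ge\rho_d-\epsilon.$$

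Since $c^{\ell+1}$ is independent of the first $\ell$ stages,
$$\mathbf E\,H_{\ell+1}(A_{\ell+1},b_{\ell+1},c^{\ell+1})=\mathbf E\,G_\ell(W_\ell,b_{\ell+1}).$$
Applying Lemma 5.4 in every stage gives
$$\mathbf Ef(W_d)\ge(\rho_d-\epsilon)\mathrm{OPT}-3d\Delta/\eta.\qquad\square$$

## 6 Additive Functions

Suppose now that $f$ is additive, that every node has at most one in-neighbor, and that the costs beyond the first layer are mutually independent. Each $x\in X_1$ is then the root of a tree. In this case we need neither a shortlist nor bids. In the running time, elementary real operations and one-dimensional expectations over a node's cost count as single steps.

**Theorem 6.1.** *In this setting, for every $d\ge2$ and $\epsilon>0$, there is a polynomial-time budget feasible mechanism that makes at most one take-it-or-leave-it offer to each node and has value at least $(\rho_d-\epsilon)\mathrm{OPT}-O_{d,\epsilon}(\Delta)$.*

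We first price one tree at a given exchange rate $\lambda>0$ between money and influence. Define
$$s_y(\lambda)=\rho_d\,f(\{y\})\quad(y\in X_d),\qquad s_y(\lambda)=\sum_{y'\in\mathcal N(y)}\mathbf E\big(s_{y'}(\lambda)-\lambda c_{y'}\big)^+\quad(y\notin X_d).$$
When a node $y\in X_\ell$ is reached, draw a fresh uniform variable $U_y$ and offer it
$$p_y=\frac{s_y(\lambda)}{\lambda\rho_\ell}\big(1-e^{-\rho_{\ell-1}U_y}\big).\tag{4}$$
We have $p_y\le s_y/\lambda$, and the numbers $s_y$ in one layer of a tree sum to at most $\Delta$. So the offers in a tree sum to at most $d\Delta/\lambda$. By *profit* we mean value minus $\lambda$ times payments.

**Lemma 6.2.** *The expected profit from the tree of $x\in X_1$ is $(s_x(\lambda)-\lambda c_x)^+$. If a policy obtains expected value $v_x$ at expected cost $k_x$ in this tree, then*
$$(s_x(\lambda)-\lambda c_x)^+\ge\rho_dv_x-\lambda k_x\qquad\text{for all }\lambda>0.$$

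*Proof.* We show by backward induction that, given $c_y$, reaching $y\in X_\ell$ yields expected profit $(s_y-\lambda c_y)^+/\rho_{\ell-1}$ from its subtree. Before its own payment, recruiting $y$ is worth $w=s_y/\rho_\ell$. This holds by definition in the last layer and by induction elsewhere. Lemma 2.1 with $a=\rho_{\ell-1}$ completes the step, and $\rho_0=1$ gives the first claim.

A policy's decision to select $y$ is independent of the costs in later layers. Backward induction therefore shows that, once $y$ is selected, the expectation of $\rho_d\cdot\text{value}-\lambda\cdot\text{further cost}$ in its subtree is at most $s_y$. This gives the second claim. □

### 6.1 Proof of Theorem 6.1

It remains to choose $\lambda$ without knowing the first-stage costs.

**The mechanism.** Fix a small $\gamma$. Give each root an independent uniform arrival time $\tau_x\in[0,1]$. Keep an account that starts at $Q(0)=\gamma B$ and receives deposits at rate $(1-2\gamma)B$. Let
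$$\lambda(t)=\frac{d\Delta}{\gamma^3Q(t^-)}.$$
When $x$ arrives, fix the rate $\lambda_x=\lambda(\tau_x)$ for its whole tree and make it the offer (4). If it accepts, debit the account by $\chi_x$, the offer plus the expected later payments in its tree. Otherwise put $\chi_x=0$. In later stages make the offers (4), skipping any offer larger than the unspent part of $B$.

**The budget.** The offers in the tree of $x$ sum to at most $\gamma^3Q(\tau_x^-)$. Hence $0<Q\le B$ at all times, and $\sum_x\chi_x\le(1-\gamma)B$. In particular, the first-stage payments are affordable.

Consider the run without skipping. Given the first stage, the payments in different trees are independent, lie in $[0,\gamma^3B]$, and have means $\chi_x$. Their variances sum to at most $\gamma^3B^2$. Even conditioned on the outcome in any one tree, Chebyshev's inequality shows that the total exceeds $B$ with probability at most $\gamma^3/(\gamma-\gamma^3)^2\le2\gamma$. Skipping therefore loses at most a $2\gamma$ fraction of the value, and we ignore it from now on.

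**The average rate.** Let $\mathrm{ALG}$ be the expected value, and let $\Lambda=\mathbf E\sum_x\lambda_x\chi_x$. By Lemma 6.2,
$$\mathrm{ALG}-\Lambda=\mathbf E\sum_x\big(s_x(\lambda_x)-\lambda_xc_x\big)^+\ge0.\tag{5}$$
Tracking $\ln Q$ gives
$$\ln\frac1\gamma\ge\ln\frac{Q(1)}{Q(0)}=(1-2\gamma)B\int_0^1\frac{dt}{Q(t)}+\sum_x\ln\Big(1-\frac{\chi_x}{Q(\tau_x^-)}\Big).$$
Since $-\ln(1-u)\le(1+\gamma)u$ for $0\le u\le\gamma^3$, we obtain
$$(1-2\gamma)B\;\mathbf E\int_0^1\lambda(t)\,dt\le(1+\gamma)\Lambda+\frac{d\Delta}{\gamma^3}\ln\frac1\gamma.\tag{6}$$

**Comparison with the optimum.** Take $v_x$ and $k_x$ from an optimal policy, so $\sum_xk_x\le B$. Reset both to zero whenever $k_x>\gamma^4B$. Afterwards $\sum_xv_x\ge\mathrm{OPT}-\Delta/\gamma^4$.

Let $R(t)=\sum_{x:\tau_x\ge t}k_x$, and call $t$ *regular* if $R(t)\le(1+2\gamma)(1-t)B$. Given $\tau_x=t\le1-\gamma$, the variable $R(t)$ has mean at most $(1+\gamma)(1-t)B$ and variance at most $\gamma^4(1-t)B^2$. By Chebyshev's inequality, $t$ is then irregular with probability at most $\gamma$. So $\tau_x$ is regular with probability at least $1-2\gamma$.

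Both $\lambda(t)$ and $R(t)$ are determined by the history before $t$, and a root that has not yet arrived has hazard rate $1/(1-t)$. Hence
$$\mathbf E\sum_xk_x\lambda_x\mathbf 1\{\tau_x\text{ regular}\}=\mathbf E\int_0^1\lambda(t)\mathbf 1\{t\text{ regular}\}\frac{R(t)}{1-t}\,dt\le(1+2\gamma)B\;\mathbf E\int_0^1\lambda(t)\,dt.$$
Apply Lemma 6.2 to the terms of (5) with regular $\tau_x$, drop the other terms, and use (6):
$$\mathrm{ALG}-\Lambda\ge(1-2\gamma)\rho_d\,\mathrm{OPT}-(1+O(\gamma))\Lambda-O_{d,\gamma}(\Delta).$$
Since $\Lambda\le\mathrm{ALG}$ by (5), taking $\gamma$ small proves the theorem. □

### 6.2 Bidding in advance

Finally, consider the deterministic problem of [15] with private costs. All costs are arbitrary, and all nodes bid before any is selected. Call a set *closed* if each of its nodes outside $X_1$ has an in-neighbor in the set. The winners must form a closed set, and $\mathrm{OPT}$ is the largest value of a closed set of cost at most $B$.

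**Theorem 6.3.** *In this model, for every $d\ge2$ and $\epsilon>0$, there is a truthful budget feasible mechanism of value at least $(\rho_d-\epsilon)\mathrm{OPT}-O_{d,\epsilon}(\Delta)$ for all graphs and all monotone submodular functions. The ratio $\rho_d$ is optimal.*

*Proof.* Optimality follows from Theorem 3.1.

Let $H$ be the optimum under the bids. For $x\in X_1$, let $H_{-x}$ be the optimum after deleting $x$ and all nodes reachable from it. This deletion keeps a closed set closed, so (3) holds. Define $V$ and the safe roots as in Step 1 of Stage.

Let $F$ be a closed set of minimum total bid subject to $f(F\cap X_d)\ge V$, with ties broken by a fixed order. Its total bid is at most $B$. As in Lemma 5.2, turn $F$ into a forest and give its last-layer nodes their marginal weights, using fixed orders. Run the mechanism of Section 6.1 on this weighted forest, with each cost distribution concentrated on the bid. Process each tree completely when its root arrives, and debit the actual sum of its accepted offers. The winners are the accepting nodes in trees with safe roots, and they are paid their thresholds.

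Suppose $y$ wins in the tree of $x$. The safety of $x$ does not depend on the bid of $y$, so $V$ is the same for all bids of $y$. As in Lemma 5.3, all bids with $y\in F$ produce the same $F$, and lowering the bid keeps $y$ in $F$. The rate $\lambda_x$ depends only on earlier trees. Lowering the bid leaves the offer to $y$ unchanged and can only raise the offers to its ancestors. So the allocation is monotone, and thresholds are at most the offers. The account stays positive, so the budget is respected.

The analysis of Section 6.1 applies with the actual debits, against the policy that selects all of $F$. It shows that the accepted last-layer nodes have expected weight at least $(\rho_d-O(\gamma))V-O_{d,\gamma}(\Delta)$. Their value under $f$ is at least their weight. Finally, $V\ge\mathrm{OPT}-\Delta/\gamma$, and all roots are safe with probability at least $1-2\gamma$ over the grid, which is independent of the pricing coins. □
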